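# The Size of Cost-Averaging Games and Linear Programs for Risk-Sensitive Cost Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors in the exponent, how large a single controller game or a semi-infinite linear program must be to approximate the optimal risk-sensitive cost of a given controlled chain for all running costs in $[0,1]$. The running cost is required to enter each payoff or constraint through a weighted average, as it does in the formulation of Arapostathis and Borkar. For $s$ states, two actions and any fixed error in $(0,1/2)$, the worst case size is $\exp(s^{1-o(1)})$ for games, counting the minimizer's state-action pairs, and $\exp(s^{1/3+o(1)})$ for linear programs, counting variables only.

## I. Introduction

Risk-sensitive control of finite Markov chains goes back to [14], and its relation to zero-sum ergodic games was developed in [12]. For reward maximization, the variational formula of [3] leads to a linear program with few variables and infinitely many constraints [8]. For cost minimization, Arapostathis and Borkar [4] proposed a single controller game on the original state space and derived a similar program from it using [23]; see also [7], [9]. The identification of the value of this game with the optimal cost relies on the minimizer having a pure optimal policy, which can fail (Example 2.1 below). One may hope to restore it, at least approximately, by adding states, actions or variables.

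We show how much must be added. Fix a transition kernel on $s$ states and an error $\varepsilon\in(0,1/2)$. We consider games and programs whose value is within $\varepsilon$ of the optimal cost for every running cost in $[0,1]$. They may depend arbitrarily on the kernel, and the maximizer's actions and the constraints may be infinite in number. We keep one feature of [4]: the running cost enters through weighted averages. Under this restriction, which is examined in Section VI, the following hold.

- For some strictly positive kernels with two actions, every single controller game needs $\exp(\Omega(s/\log s))$ state-action pairs for the minimizer. Listing all pure policies takes $2^s$.
- For some such kernels, every linear program needs $\exp(\Omega((s/\log s)^{1/3}))$ variables.
- For every kernel with a bounded number of actions, $\exp(O(s^{1/3}\log^2 s))$ variables suffice.

The error $1/2$ can be achieved trivially. Thus no polynomial size enlargement of [4] within this class improves on the trivial guarantee by a fixed amount.

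We know of no earlier size bounds for these formulations. Extension complexity [11] and the size of monotone linear programs [19] both count constraints, so they do not apply. Our reduction is a form of the Karchmer–Wigderson game [16], for which rank arguments yield bounds on monotone span programs [21]. The hard chains adapt the lifted pebbling problems of [20], [15], [13]. The bound for games combines the information argument of [5] with the sensitivity of pointer chasing to the number of rounds [18]. The bound for programs uses the polynomial methods of [17], [22]. The closest earlier estimate is the critical block sensitivity bound of order $\sqrt s$ in [13], whose square root gives the exponent $1/4$; an exchange argument raises this to $1/3$. The matching construction follows the local search algorithms of [2], [1], with quantum minimum finding [10] replaced by explicit polynomials in the spirit of [6].

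Section II defines the formulations and Section III constructs the chains. Games are treated in Section IV and linear programs in Section V.

## II. Risk-sensitive cost and averaging programs

Let $p(j\,|\,i,u)$ be a controlled kernel on $S=\{1,\dots,s\}$ with a finite action set $\mathcal U$, and put $K=S\times\mathcal U$. We call $p$ *positive* if all its entries are positive. We write $\mathcal P(\cdot)$ for the probability vectors on a finite set. For a running cost $c\in\mathbb R^K$ and a pure policy $v\colon S\to\mathcal U$, let

$$\lambda^v(c)=\max_{i\in S}\lim_{n\to\infty}\frac1n\log\mathbb E^v_i\Bigl[e^{\sum_{t<n}c(X_t,v(X_t))}\Bigr],\qquad \bar\lambda^*(c)=\min_v\lambda^v(c).$$

Thus $\lambda^v(c)$ is the logarithm of the spectral radius of $[e^{c(i,v(i))}p(j\,|\,i,v(i))]$. The function $\bar\lambda^*$ is jointly continuous in $(p,c)$. It is nondecreasing in $c$, vanishes at $0$, and commutes with adding a constant. Hence it is 1-Lipschitz in the sup norm.

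Suppose $p$ is positive. Then there is $V\in\mathbb R^s$ such that

$$\bar\lambda^*(c)+V_i=\min_{u}\Bigl[c(i,u)+\log\sum_jp(j\,|\,i,u)e^{V_j}\Bigr],\qquad i\in S,\tag{1}$$

by [14], so $\bar\lambda^*$ is also the optimal cost over all admissible controls. Moreover, by [3],

$$\lambda^v(c)=\max_{(q,\pi)}\sum_i\pi(i)\,\tilde c(i,q,v(i)),\qquad \tilde c(i,q,u)=c(i,u)-D\bigl(q(\cdot\,|\,i)\,\|\,p(\cdot\,|\,i,u)\bigr).\tag{2}$$

Here $q$ is a stochastic matrix, $\pi$ is invariant for $q$, and $D$ is the Kullback–Leibler divergence.

**Definition 2.1.** A *program of dimension $N$* consists of a nonempty convex set $Y\subset\mathbb R^N$ and affine maps $m_x\colon\mathbb R^N\to\mathbb R^K$ and $g_x\colon\mathbb R^N\to\mathbb R$, indexed by an arbitrary set $X$. These data may depend on $p$ but not on $c$. Its value is

$$\Phi(c)=\inf_{y\in Y}\sup_{x\in X}F_x(y,c),\qquad F_x(y,c)=\langle m_x(y),c\rangle-g_x(y).$$

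Equivalently, one minimizes $\beta$ subject to $y\in Y$ and $\beta\ge F_x(y,c)$ for all $x$. The program is *averaging* if $m_x(y)\in\mathcal P(K)$ for all $x\in X$ and $y\in Y$. It is *$\varepsilon$-accurate* if $|\Phi-\bar\lambda^*|\le\varepsilon$ on $[0,1]^K$.

**Definition 2.2.** An *averaging single controller game* has the following data, all independent of $c$.

- There is a finite set of states $\omega$.
- At each state, the minimizer has finitely many actions $b$ and the maximizer has an arbitrary set of actions $a$.
- The transition probabilities depend on $(\omega,a)$ only.
- The running payoff is $\langle m(\omega,a,b),c\rangle-g(\omega,a,b)$, where $m(\omega,a,b)\in\mathcal P(K)$ and $g(\omega,a,b)\in\mathbb R$.

Its *size* $N$ is the number of pairs $(\omega,b)$. As in [4], its value is

$$\Phi(c)=\inf_y\sup_{(a(\cdot),\pi)}\sum_{\omega,b}\pi(\omega)\,y_\omega(b)\bigl[\langle m(\omega,a(\omega),b),c\rangle-g(\omega,a(\omega),b)\bigr].$$

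Here $y$ is a randomized stationary policy of the minimizer, $a(\cdot)$ is a stationary policy of the maximizer, and $\pi$ is invariant under $a(\cdot)$. In particular, the game is an averaging program of dimension $N$.

For positive $p$, the game of [4] has payoff $\tilde c$ and is averaging, of size $s|\mathcal U|$. Its primal linear program minimizes $\beta$ over $V\in\mathbb R^s$ and $y_i\in\mathcal P(\mathcal U)$, subject to

$$\beta\ge\sum_u\tilde c(i,q,u)\,y_i(u)+\sum_jq(j\,|\,i)V_j-V_i\qquad\forall\,i,q.$$

This is an averaging program, as are its dyadic approximations. So are the corresponding programs for risk-sensitive reward and for the classical average cost.

**Example 2.1.** Take two states, two actions and $c\equiv0$, with $p(\cdot\,|\,i,1)=(1-r,r)$ and $p(\cdot\,|\,i,2)=(r,1-r)$, where $0<r<1/2$. Then $\bar\lambda^*=0$. If the minimizer mixes the actions equally, the running payoff is

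$$\sum_jq(j\,|\,i)\log\frac{\sqrt{r(1-r)}}{q(j\,|\,i)}\le\log\bigl(2\sqrt{r(1-r)}\bigr)<0 .$$

So the game of [4] has a negative value, and no pure policy is optimal in it, contrary to [4, Theorem 3.1(ii)].

Two averaging games with a single state serve as benchmarks. The first has size one and value $\max_Kc-1/2$, so it is $1/2$-accurate. In the second, for positive $p$, the minimizer chooses a pure policy $v$, and the maximizer chooses a pair $(q^v,\pi^v)$ for every $v$. The payoff is the sum in (2). This game is exact and has size $|\mathcal U|^s$.

## III. A family of controlled chains

Fix integers $\ell,h\ge1$, and put $w=2^h$ and $L=\ell h$. Consider the graph with *nodes* $n=(t,z)$, where $t\in\{0,\dots,L\}$ is the layer and $z\in\mathbb Z_2^h$ is the position. For $t<L$ the successors of $n$ are

$$n^1=(t+1,z),\qquad n^2=(t+1,z+e_{1+(t\bmod h)}),$$

where $e_1,\dots,e_h$ are the unit vectors. Nodes in layer $L$ are *terminal*. The *origin* is $o=(0,0)$, and $J$ is the set of all other nodes.

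A *path* runs from layer $0$ to layer $L$. A *random path* chooses its successors by fair coins. We use two facts.

- **(P1)** The position of a random path in layer $t+h$ is uniform and independent of the path up to layer $t$.
- **(P2)** Adding a fixed vector to all positions maps paths to paths. The $w$ translates of a path partition the nodes.

A *labeling* is an element of $\mathbb Z_4^J$, extended by $0$ at $o$. Given two labelings $\xi,\eta$, call $n$ *active* if $\xi_n+\eta_n\in\{0,1\}$. This encoding is taken from [22], [13]. The origin is always active, and we disregard it when specifying active sets. A *sink* is an active node with no active successor. If the active nodes form a path from $o$, its endpoint is the only sink.

For $Z\subset J$, let $\mathbb P_Z$ be the uniform law on pairs $(\xi,\eta)$ with active set $Z$. Under $\mathbb P_Z$ the pairs $(\xi_n,\eta_n)$ are independent, and each of $\xi$ and $\eta$ is uniform.

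**Definition 3.1.** A *record* is a tuple $\sigma=(n,\bar\eta,\bar\xi_0,\bar\xi_1,\bar\xi_2)$, where $n$ is a node, the other entries lie in $\mathbb Z_4$, and $\bar\xi_0+\bar\eta\in\{0,1\}$. There are 128 records per node. If $n$ is not terminal, $\sigma$ has four *exits*, numbered in a fixed order:

$$(n^j,\ \theta-\bar\xi_j,\ \bar\xi_j),\qquad j\in\{1,2\},\quad\theta\in\{0,1\}.$$

Records at terminal nodes have no exits.

Let $s\ge1280(L+1)w$. The states of the chain are the pairs $(\sigma,r)$ with $1\le r\le5$, together with delay states $d_1,\dots,d_M$, where $M=s-640(L+1)w$. To *enter* a triple $(n,\bar\eta,\bar\xi_0)$ means to complete it to a record $\sigma$ with independent uniform $\bar\xi_1,\bar\xi_2$, and to move to $(\sigma,1)$. The actions are $0$ and $1$.

- At $(\sigma,r)$ with $r\le4$, action $0$ leads to $(\sigma,r+1)$. Action $1$ enters the $r$th exit, or acts as action $0$ if there are no exits.
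- At $(\sigma,5)$, action $0$ leads to $d_1$ and action $1$ stays put.
- Under either action, $d_k$ leads to $d_{k+1}$ for $k<M$, and $d_M$ enters $(o,0,0)$.

**Lemma 3.1.** There is a positive perturbation of this kernel with the following property. Every $\varepsilon$-accurate averaging program admits points $y_\eta\in Y$ and finite convex combinations $m_\xi$ of the maps $m_x$, indexed by labelings, such that

$$\sum_{n\text{ a sink for }(\xi,\eta)}\mu_n(\xi,\eta)\ \ge\ 1-2\varepsilon-\frac1w\qquad\forall\,\xi,\eta.\tag{3}$$

Here $\mu_n(\xi,\eta)$ is the mass that $m_\xi(y_\eta)$ gives to the state-action pairs whose record has node $n$.

*Proof.* We first define two families of costs for the unperturbed chain. Note that every simple cycle other than a loop traverses all the delay states, and contains at most $L+1$ entering transitions.

Call a record *truthful* for $\xi$ if $\bar\xi_0=\xi_n$ and, when $n$ is not terminal, $\bar\xi_j=\xi_{n^j}$ for $j=1,2$. Let $c_\xi$ be $1$ on the delay states and on the states with a truthful record, and $0$ elsewhere. Under either action, a state of cost $1$ has a successor of cost $1$. So every pure policy has a simple cycle of such states. Entering transitions have probability $1/16$ and all others have probability $1$. The spectral radius is at least the geometric mean of the entries along a cycle, whence

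$$\bar\lambda^*(c_\xi)\ge1-\frac{(L+1)\log16}{M}>1-\frac1{2w}.$$

Call a record or an exit *consistent* with $\eta$ if its second entry is the value of $\eta$ at its node. A consistent record is *blocked* if it has no consistent exit. Let $c'_\eta$ be $0$ at the states $(\sigma,5)$ with $\sigma$ blocked, and $1$ elsewhere. Consider the policy that takes a consistent exit whenever one is offered, stays at $(\sigma,5)$ if $\sigma$ is blocked, and uses action $0$ otherwise. Starting from $d_M$, it visits only consistent records and stops at a blocked one. Its only cycles are therefore loops of cost $0$, and

$$\bar\lambda^*(c'_\eta)=0<\frac1{2w}.$$

By continuity, these finitely many strict inequalities persist for a nearby positive kernel, which we fix.

By accuracy, there is $y_\eta\in Y$ with $F_x(y_\eta,c'_\eta)<\varepsilon+1/(2w)$ for all $x$. Let $Y'$ be the convex hull of the points $y_\eta$. For each $\xi$, the open sets $\{y:F_x(y,c_\xi)>1-\varepsilon-1/(2w)\}$ cover the compact set $Y'$. Take a finite subcover and apply the minimax theorem. This gives a convex combination $(m_\xi,g_\xi)$ of the pairs $(m_x,g_x)$ whose payoff at $c_\xi$ exceeds $1-\varepsilon-1/(2w)$ throughout $Y'$. Subtracting its payoff at $c'_\eta$, we obtain

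$$\langle m_\xi(y_\eta),\,c_\xi-c'_\eta\rangle>1-2\varepsilon-1/w.$$

The difference $c_\xi-c'_\eta$ is at most $1$, and is positive only at records that are both truthful and blocked. The node of such a record is a sink. This proves (3). ∎

## IV. Single controller games

In a single controller game, a sample from $m_\xi(y_\eta)$ can be produced with two messages. The holder of $\xi$ announces a state $\omega$, the holder of $\eta$ replies with an action $b$, and the holder of $\xi$ then draws the sample. We show that two short messages cannot locate the end of a random path.

In this section $\|\cdot\|$ denotes total variation distance, with values in $[0,1]$, and $I$ denotes mutual information.

**Lemma 4.1.** Let $(\xi,\eta)$ have law $\mathbb P_Z$ on an arbitrary finite set of coordinates. Draw $\omega$ from a fixed kernel given $\xi$, and then $b$ from a fixed kernel given $(\eta,\omega)$. Suppose each of $\omega$ and $b$ takes at most $N$ values, and let $\mathcal L_Z$ be the law of $(\xi,\omega,b)$. Then, for disjoint sets of coordinates $B_1,\dots,B_w$,

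$$\frac1w\sum_{t=1}^w\|\mathcal L_\emptyset-\mathcal L_{B_t}\|\le\kappa:=3\sqrt{\frac{\log N}{w}}.$$

*Proof.* Put the remaining coordinates in a block $B_{w+1}$, and write $\xi_t,\eta_t$ for the restrictions to $B_t$. Under $\mathbb P_\emptyset$, define

$$I_t=I(\xi_t;\omega\mid\xi_{<t},\eta),\qquad I'_t=I(\eta_t;b\mid\xi,\omega,\eta_{>t}).$$

By the chain rule, each of $\sum_tI_t$ and $\sum_tI'_t$ is at most $\log N$.

Fix $t$ and condition on $(\xi_{<t},\eta_{>t})$. Let $\alpha(\xi_t)$ be the law of $\omega$ obtained by averaging over $\xi_{>t}$. Let $\beta(\eta_t,\omega)$ be the law of $b$ obtained by averaging over $\eta_{<t}$. These kernels are the same for $Z=\emptyset$ and $Z=B_t$, and $\beta$ is unchanged if we also condition on all of $\xi$.

Choose $\xi^0,\xi^1,\eta^0,\eta^1\in\mathbb Z_4^{B_t}$ as follows, independently in each coordinate. The entry of $\xi^1$ is uniform. Independently of it,

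$$(\xi^1+\eta^0,\ \xi^0+\eta^0,\ \xi^0+\eta^1,\ \xi^1+\eta^1)$$

equals $(2,3,2,1)$ or $(3,2,3,0)$, with equal probability. Both choices are solvable in $\mathbb Z_4$. Then $(\xi^1,\eta^1)$ is uniform among the pairs with all coordinates active. Each of the other three pairs is uniform among those with no coordinate active.

Use $(\xi^1,\eta^0)$ and $(\xi^1,\eta^1)$ in block $t$ to couple $\mathcal L_\emptyset$ and $\mathcal L_{B_t}$. With expectations also taken over the conditioning,

$$\begin{aligned}\|\mathcal L_\emptyset-\mathcal L_{B_t}\|&\le\mathbb E\,\mathbb E_{\omega\sim\alpha(\xi^1)}\|\beta(\eta^0,\omega)-\beta(\eta^1,\omega)\|\\&\le\mathbb E\|\alpha(\xi^1)-\alpha(\xi^0)\|+\mathbb E\,\mathbb E_{\omega\sim\alpha(\xi^0)}\|\beta(\eta^0,\omega)-\beta(\eta^1,\omega)\|.\end{aligned}$$

By Pinsker's inequality, each $\alpha(\xi^j)$ has mean distance at most $\sqrt{I_t/2}$ from the $\mathbb P_\emptyset$-average of $\alpha(\xi_t)$ given $\eta_t=\eta^0$. Likewise, in the last term, each $\beta(\eta^j,\omega)$ has mean distance at most $\sqrt{I'_t/2}$ from the average of $\beta(\eta_t,\omega)$ given $\xi_t=\xi^0$. The total is at most $\sqrt{2I_t}+\sqrt{2I'_t}$. Averaging over $t$ and using the concavity of the square root completes the proof. ∎

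**Theorem 4.1.** There is an absolute constant $\gamma>0$ with the following property. For every $\varepsilon\in[0,1/2)$ and all sufficiently large $s$, there is a positive kernel with $s$ states and two actions for which every $\varepsilon$-accurate averaging single controller game has size

$$N\ge\exp\Bigl(\gamma(1-2\varepsilon)^2\frac{s}{\log s}\Bigr).$$

*Proof.* Take $\ell=3$ and the largest $h$ with $1280(3h+1)2^h\le s$. Then $w$ is of order $s/\log s$. Apply Lemma 3.1.

The combination $m_\xi$ corresponds to a finitely supported law of $(\omega,a)$. Draw $\omega$ from its marginal, $b$ from the policy $y_\eta$ at $\omega$, and $a$ from its conditional law given $\omega$. Finally, draw an element of $K$ from $m(\omega,a,b)$ and output its node, if it has one. The output is produced by a fixed kernel from $(\xi,\omega,b)$, and equals $n$ with probability $\mu_n(\xi,\eta)$.

Take a random path from $o$, and let $A_k$ be its nodes in layers $(k-1)h+1,\dots,kh$, for $k=1,2,3$. By (P1), the laws of $A_2$ and $A_3$ are translation invariant, and $A_3$ is independent of $A_1$. Split $J$ into $J_1$, consisting of the layers up to $2h$, and the remainder $J_2$. Let $\mathcal R_Z$ be the law of

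$$(\eta_{J_1},\xi_{J_2},\omega,b)$$

under $\mathbb P_Z$. We abbreviate $\mathcal R_{A_1\cup A_3}$ to $\mathcal R_{13}$, and similarly for other unions. Expectations below are over the path.

First condition on $A_1$ and $\eta_{J_1}$, and average over $\xi_{J_1}$. Lemma 4.1 then applies on $J_2$, with the translates of $A_3$ as blocks. It gives

$$\mathbb E\|\mathcal R_1-\mathcal R_{13}\|\le\kappa.\tag{4}$$

Next compare the laws of $(\eta_{J_1},\xi_{J_2},\omega)$ for active sets $Z$ and $Z\cup A_2$, where $Z\cap A_2=\emptyset$. Their distance depends on $A_2$ but not on $Z$. Indeed, changing $Z$ amounts to adding $2$ to the same coordinates of $\eta$ in both laws. Take $Z=\emptyset$ and condition on $\xi_{J_2}$. Apply Lemma 4.1 on $J_1$, with the labelings interchanged, a constant first message, and $\omega$ as the second message. Averaging over the translates of $A_2$ bounds the mean distance by $\kappa$. The variables $\eta_{J_2}$ and $b$ are then generated by the same kernel for $Z$ and $Z\cup A_2$. Hence

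$$\mathbb E\|\mathcal R_1-\mathcal R_{12}\|\le\kappa,\qquad\mathbb E\|\mathcal R_{13}-\mathcal R_{123}\|\le\kappa.\tag{5}$$

By (4) and (5), $\mathbb E\|\mathcal R_{12}-\mathcal R_{123}\|\le3\kappa$. Given $(\eta_{J_1},\xi_{J_2},\omega,b)$, the law of $\xi_{J_1}$ is proportional to $\mathbb P(\omega\mid\xi)$ on the values compatible with $\eta_{J_1}$ and $Z\cap J_1$. This kernel is the same for $A_1\cup A_2$ and for $A_1\cup A_2\cup A_3$. So the two laws of the output also have mean distance at most $3\kappa$.

When the whole path is active, (3) shows that the output is its endpoint with probability at least $1-2\varepsilon-1/w$. When only $A_1\cup A_2$ is active, this probability is at most $1/w$, since the endpoint is uniform and independent of $(A_1,A_2)$. Therefore

$$1-2\varepsilon-\frac2w\le9\sqrt{\frac{\log N}w},$$

and the theorem follows. ∎

The exact game of size $2^s$ in Section II shows that, for fixed $\varepsilon$, the exponent is optimal up to a factor $O(\log s)$.

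## V. Semi-infinite linear programs

### A. The lower bound

For a general averaging program, $\mu_n(\xi,\eta)$ is an affine function of $y_\eta\in\mathbb R^N$. The matrix $\mu_n$ therefore has rank at most $N+1$. We first convert rank into degree. A *polynomial in $Z$* means a polynomial in the indicators $\mathbf 1\{n\in Z\}$, $n\in J$. The next lemma is a version of Sherstov's pattern matrix method [22], and we include its proof.

**Lemma 5.1.** Let $\mu(\xi,\eta)$ be a matrix of rank at most $R$ with entries in $[0,1]$. Then $f(Z)=\mathbb E_Z[\mu(\xi,\eta)]$ is uniformly within $\sqrt R\,2^{-\ell/2}$ of a polynomial in $Z$ of degree less than $\ell$.

*Proof.* By duality, it suffices to bound $\sum_Z\psi(Z)f(Z)$, where $\sum_Z|\psi(Z)|\le1$ and $\psi$ annihilates all such polynomials. Put $\hat\psi_T=\sum_Z\psi(Z)(-1)^{|T\cap Z|}$. Then $|\hat\psi_T|\le1$, and $\hat\psi_T=0$ for $|T|<\ell$.

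Let $E$ be the $4\times4$ matrix of ones. Let $G$ be the $4\times4$ matrix equal to $-1$ on active pairs and $1$ elsewhere. By Fourier inversion,

$$\sum_Z\psi(Z)f(Z)=16^{-|J|}\sum_{\xi,\eta}\Psi(\xi,\eta)\mu(\xi,\eta),\qquad\Psi=\sum_{T\subset J}\hat\psi_T\,G^{\otimes T}\otimes E^{\otimes(J\setminus T)}.$$

The matrices $E$ and $G$ are symmetric, have operator norms $4$ and $2\sqrt2$, and satisfy $EG=0$. The terms of $\Psi$ thus act on mutually orthogonal subspaces, so $\Psi$ has operator norm at most $4^{|J|}2^{-\ell/2}$. The trace norm of $\mu$ is at most $\sqrt R$ times its Frobenius norm, hence at most $\sqrt R\,4^{|J|}$. The product of these bounds gives the claim. ∎

**Lemma 5.2.** For each terminal node $n$, let $f_n\ge0$ be a function of $Z$ that is uniformly within $\tau\le1/2$ of a polynomial $P_n$ of degree less than $\ell$. Suppose that $\sum_nf_n\le1$, and that $f_n(\Gamma)\ge\delta$ for every path $\Gamma$ from $o$ to $n$. If $w\ge2\ell^2$, then for every integer $k\ge1$,

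$$\delta\le2\tau+\frac1k+\frac{k+4(k-1)\ell^2}{w}.$$

*Proof.* Take independent random paths $\Gamma_1,\dots,\Gamma_k$, with $\Gamma_1$ starting at $o$ and the others starting uniformly in layer $0$. Let $n_j$ be the endpoint of $\Gamma_j$, and put $Z_j=\Gamma_1\cup\dots\cup\Gamma_j$.

We first show, by the symmetrization argument of [17], that adding a random path has little effect. Fix $n$, a set $Z$ and a path $\Gamma$. Let $\phi(t)$ be the mean of $P_n$ at the union of $Z$ with $t$ distinct translates of $\Gamma$, chosen uniformly. By (P2), the indicator of each node is either constant or the indicator that one particular translate is chosen. So $\phi$ agrees on $\{0,\dots,w\}$ with a polynomial of degree less than $\ell$.

Its values at these integers lie in an interval of length at most $2$. With $\Lambda=\max_{[0,w]}|\phi'|$, its oscillation on $[0,w]$ is at most $2+\Lambda$. Markov's inequality for polynomials gives $\Lambda\le\ell^2(2+\Lambda)/w$. Hence $|\phi(1)-\phi(0)|\le4\ell^2/w$. The laws of $\Gamma_2,\dots,\Gamma_k$ are translation invariant, so adding them one at a time gives

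$$\mathbb E\,P_{n_1}(Z_k)\ge\delta-\tau-4(k-1)\ell^2/w.\tag{6}$$

We next show that $\mathbb E\,P_{n_j}(Z_k)$ does not depend on $j$. Write

$$P_n(Z)=\sum_{|T|<\ell}a_{n,T}\,\mathbf 1\{T\subset Z\}$$

and fix $T$. There is $r\in\{1,\dots,\ell\}$ such that $T$ has no node strictly between layers $(r-1)h$ and $rh$. By (P1), the tails of the $k$ paths from layer $rh$ onward are i.i.d. and independent of their heads up to layer $(r-1)h$. Exchanging the tails of $\Gamma_1$ and $\Gamma_j$ therefore preserves the joint law of heads and tails. It leaves $Z_k\cap T$ unchanged and exchanges $n_1$ with $n_j$. Thus $\mathbb E[a_{n_j,T}\mathbf 1\{T\subset Z_k\}]$ does not depend on $j$, and we may sum over $T$.

Any two endpoints coincide with probability $1/w$. Since $\sum_nf_n\le1$, it follows that

$$\mathbb E\,P_{n_1}(Z_k)\le\tau+\frac1k\,\mathbb E\sum_{j=1}^kf_{n_j}(Z_k)\le\tau+\frac1k+\frac kw.$$

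Combining this with (6) completes the proof. ∎

**Theorem 5.1.** For every $\varepsilon\in[0,1/2)$ there is $\gamma_\varepsilon>0$ with the following property. For all sufficiently large $s$, there is a positive kernel with $s$ states and two actions for which every $\varepsilon$-accurate averaging program has dimension

$$N\ge\exp\bigl(\gamma_\varepsilon(s/\log s)^{1/3}\bigr).$$

*Proof.* Let $k=\lceil4/(1-2\varepsilon)\rceil$. Given $\ell$, let $w=2^h$ be the least power of two with $w\ge5k^2\ell^2$. Choose the largest $\ell$ with $1280(\ell h+1)w\le s$. Then $\ell$ is of order $(s/\log s)^{1/3}$, with constants depending on $\varepsilon$.

Apply Lemma 3.1, and put $f_n(Z)=\mathbb E_Z[\mu_n]$ and $\tau=\sqrt{N+1}\,2^{-\ell/2}$. If $\tau\le1/2$, Lemmas 5.1 and 5.2 apply with $\delta=1-2\varepsilon-1/w$. They give

$$\frac4k\le1-2\varepsilon\le2\tau+\frac1k+\frac{5k\ell^2}w\le2\tau+\frac2k.$$

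So $\tau\ge1/k$, which also holds if $\tau>1/2$. Hence $N+1\ge2^\ell/k^2$. ∎

**Remark 5.1.** Theorems 4.1 and 5.1 use accuracy only for costs that take the values $0$ and $1$ and depend on the state alone.

### B. A matching construction

Fix a positive kernel and $\theta\in(0,1/10)$. Let $\mathcal C\subset[-1,1]^K$ consist of the vectors $c-\bar\lambda^*(c)$, where $c$ runs over the grid of mesh $1/\lceil1/\theta\rceil$ in $[0,1]^K$. Then $\bar\lambda^*=0$ on $\mathcal C$. By the Lipschitz property,

$$\min_{a\in\mathcal C}\|c-\bar\lambda^*(c)-a\|_\infty\le\theta\qquad\forall\,c\in[0,1]^K.\tag{7}$$

In this subsection, $a$ and $b$ denote elements of $\mathcal C$, and a real function of $(a,b)$ is viewed as a matrix.

**Lemma 5.3.** There is a map $m\colon\mathcal C\times\mathcal C\to\mathcal P(K)$ such that $\langle m(a,b),b-a\rangle\le3\theta$ for all $a,b$, and each coordinate of $m$ has rank at most $R$, where

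$$\log R=O\bigl((s/\theta)^{1/3}\log^2(|K|/\theta)\bigr).$$

The implied constant is absolute.

*Proof.* For each $a$, fix a solution $V^a$ of (1) and a minimizing selector $v^a$. Given $(a,b)$, put $\Delta=V^a-V^b$ and $u_i=v^b(i)$, and define

$$z_{ij}=\mathbf 1\{\Delta_j>\Delta_i\},\qquad\rho_i=\sum_jz_{ij},\qquad q_{ij}=\frac{p(j\,|\,i,u_i)e^{V^a_j}}{\sum_kp(k\,|\,i,u_i)e^{V^a_k}}.$$

We construct $m$ from a random search for a state where $\Delta$ is large.

*Step 1: local moves.* Let $\pi_i=\sum_jq_{ij}z_{ij}$. Equation (1) for $a$ and for $b$ gives

$$1-\pi_i\le\sum_jq_{ij}e^{\Delta_i-\Delta_j}=e^{\Delta_i}\,\frac{\sum_jp(j\,|\,i,u_i)e^{V^b_j}}{\sum_jp(j\,|\,i,u_i)e^{V^a_j}}\le e^{-(b-a)(i,u_i)}.$$

Since $b-a\le2$, and $1-e^{-x}\ge x/3$ on $[0,2]$, we obtain

$$(b-a)(i,u_i)\le3\pi_i.\tag{8}$$

Consider the stochastic matrix $W_{ij}=q_{ij}z_{ij}+(1-\pi_i)\delta_{ij}$. Its chain $(X_t)$ leaves $i$ with probability $\pi_i$, and every move lowers $\rho$ by at least one. Hence

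$$\mathbb E\sum_{t\ge0}\pi_{X_t}\le\mathbb E\,\rho_{X_0}.\tag{9}$$

*Step 2: a good initial state.* Let $d=\lceil(s/\theta)^{1/3}\rceil$. The identity

$$\varphi(\sin^2x)=\frac{\sin^2(dx)}{d^2\sin^2x}$$

defines a polynomial $\varphi$ of degree $d-1$. It satisfies $\varphi(0)=1$ and $0\le\varphi(t)\le\min\{1,1/(d^2t)\}$ on $(0,1]$. Thus $H(t)=(1-\varphi(t))/t$ is a polynomial, nonnegative on $[0,1]$, and

$$Q_{ij}=\frac{z_{ij}}s\,H(\rho_i/s)+\varphi(\rho_i/s)\,\delta_{ij}$$

is a stochastic matrix. Its chain either stays put or jumps to a uniformly chosen state with larger $\Delta$. The mean of $\rho$ over those states is at most $\rho_i/2$. Therefore

$$\sum_jQ_{ij}\rho_j\le\rho_i/2+s/d^2.$$

After $k=\lceil2\log_2d\rceil$ steps from state $1$, the mean of $\rho$ is at most $3s/d^2$. Define

$$m^0(i,u)=\mathbf 1\{u=u_i\}\,\frac1{9d}\sum_{t<9d}(Q^kW^t)_{1i}.\tag{10}$$

By (8) and (9), $\langle m^0,b-a\rangle\le s/d^3\le\theta$.

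Formula (10) is a polynomial of degree $O(d\log d)$ in the quantities $z_{ij}$, $q_{ij}$ and $\mathbf 1\{u=u_i\}$. It defines a probability vector for every array $z$ of zeros and ones, whether or not $z$ arises from an ordering.

*Step 3: comparisons of low rank.* We have

$$z_{ij}(a,b)=\mathbf 1\{V^a_j-V^a_i>V^b_j-V^b_i\}.$$

For fixed $i,j$, these differences take at most $|\mathcal C|\le2^B$ values, where $B=|K|\lceil1/\theta\rceil$. Encode the values by $B$-bit strings so that their order is the lexicographic order. If $\alpha$ and $\beta$ are the strings for $a$ and $b$, then

$$z_{ij}=\sum_{r=1}^B\alpha_r(1-\beta_r)\,\mathbf 1\{\alpha_l=\beta_l\ \ \forall\,l<r\}.$$

Let $P$ be the least prime with $P\ge B^2s^2/\theta$. We use polynomial fingerprints: replace the last indicator by the fraction of $t\in\mathbb F_P$ for which $\sum_{l<r}\alpha_lt^l=\sum_{l<r}\beta_lt^l$. This fraction is $1$ for equal prefixes and at most $B/P$ otherwise. It has rank at most $P^2$, as one sees by summing over $t$ and the common value.

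Dividing the resulting sum by $1+B^2/P$ gives a matrix $\tilde z_{ij}$ with entries in $[0,1]$ such that

$$\operatorname{rank}\tilde z_{ij}\le BP^2,\qquad|\tilde z_{ij}-z_{ij}|\le\theta/s^2.$$

*Step 4: the map $m$.* Replace the $z_{ij}$ in (10) by independent Bernoulli variables with means $\tilde z_{ij}$, and let $m$ be the expectation. Then $m\in\mathcal P(K)$. The random array differs from $z$ with probability at most $\theta$. Since $b-a\le2$, it follows that $\langle m,b-a\rangle\le3\theta$.

Each coordinate of $m$ is an entrywise polynomial of degree at most $d'=O(d\log d)$ in the matrices $\tilde z_{ij}$, $q_{ij}$ and $\mathbf 1\{u=u_i\}$. These have ranks at most $BP^2$, $|\mathcal U|$ and $1$, respectively. Their columns are thus all spanned by $R_0=(|K|/\theta)^{O(1)}$ vectors. The columns of the polynomial are spanned by entrywise products of at most $d'$ of these vectors. Its rank is therefore at most $(1+R_0)^{d'}$, as required. ∎

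**Theorem 5.2.** There is an absolute constant $C$ such that, for every kernel and every $\varepsilon\in(0,1/2)$, there is an $\varepsilon$-accurate averaging program of dimension

$$N\le\exp\Bigl(C\,(s/\varepsilon)^{1/3}\log^2\frac{s|\mathcal U|}{\varepsilon}\Bigr).$$

In this program $X$ is finite and $Y$ is a polytope.

*Proof.* Let $\theta=\varepsilon/5$. By uniform continuity, we can replace the kernel by a positive one while changing $\bar\lambda^*$ by at most $\theta$ on $[0,1]^K$. Take $m$ from Lemma 5.3 for this kernel, and put

$$y_b=\bigl(m(a,b),\ \langle m(a,b),b\rangle\bigr)_{a\in\mathcal C},\qquad b\in\mathcal C.$$

Scaling the columns of a matrix does not increase its rank. So these vectors span a space of dimension $N\le2|K|R$, which we identify with $\mathbb R^N$. Let $Y$ be their convex hull, let $X=\mathcal C$, and let $(m_a,g_a)$ be the projection on the block indexed by $a$. This program is averaging, and

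$$F_a(y_b,c)=\langle m(a,b),c-b\rangle.$$

Given $c$, let $a^*$ attain the minimum in (7). Then $F_a(y_{a^*},c)\le\bar\lambda^*(c)+\theta$ for every $a$. On the other hand, for every $b$,

$$F_{a^*}(y_b,c)\ge\bar\lambda^*(c)-\theta-\langle m(a^*,b),b-a^*\rangle\ge\bar\lambda^*(c)-4\theta,$$

and this extends to $Y$ by linearity. Including the change of kernel, the error is at most $5\theta=\varepsilon$. ∎

For two actions and fixed $\varepsilon\in(0,1/2)$, Theorems 5.1 and 5.2 show that the least dimension, in the worst case over kernels, is $\exp(s^{1/3+o(1)})$. By Theorem 4.1, insisting on a single controller game raises this to $\exp(s^{1-o(1)})$.

## VI. Comments on the averaging hypothesis

Averaging requires the weights to be nonnegative and to sum to one. It asks each constraint to share two properties of $\bar\lambda^*$, namely monotonicity and commutation with constants. Neither requirement can be omitted from Theorem 5.1, because unlimited constraints could then hide an enumeration.

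**Example 6.1.** Allow signed weights. For positive $p$, (2) shows that

$$f=\sum_v\lambda^v\qquad\text{and}\qquad f_0=\max_v\sum_{v'\ne v}\lambda^{v'}$$

are convex, and $\bar\lambda^*=f-f_0$. In terms of convex conjugates,

$$\bar\lambda^*(c)=\inf_{(y,y_0)\in\operatorname{epi}f_0^*}\ \sup_{x\in\operatorname{dom}f^*}\bigl[\langle x-y,c\rangle-f^*(x)+y_0\bigr].$$

This is an exact program of dimension $|K|+1$ whose weights $x-y$ sum to one.

**Example 6.2.** Allow nonnegative weights of arbitrary total mass. With $\mathcal C$ as in (7) and $r>0$, the function

$$\min_{b\in\mathcal C}\frac1r\log\sum_{k\in K}e^{r(c_k-b_k)}$$

is within $\theta+r^{-1}\log|K|$ of $\bar\lambda^*$ on $[0,1]^K$. It is concave and nondecreasing in $(e^{rc_k})_{k\in K}$. So it is the infimum of $y_0+\sum_ky_ke^{rc_k}$ over a convex set on which $y_k\ge0$ for $k\in K$. Writing each exponential as the supremum of its tangents again gives a program of dimension $|K|+1$.

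Our bounds concern the size of a formulation, not running time. For positive $p$ and a given $\lambda$, the inequality $\bar\lambda^*(c)\ge\lambda$ holds exactly when some $\psi\in\mathcal P(S)$ satisfies

$$e^{c(i,u)}\sum_jp(j\,|\,i,u)\psi_j\ge e^\lambda\psi_i\qquad\forall\,(i,u)\in K.$$

The optimal cost can therefore be approximated by bisection over small feasibility problems. Conversely, the program of Theorem 5.2 may have exponentially many constraints, and is not offered as an algorithm.

## VII. Future directions

The logarithmic gaps in the exponents remain open, as does the sharp dependence on $\varepsilon$. Our hard kernels are small perturbations of reducible ones. It would be useful to know which quantitative mixing conditions permit averaging games of polynomial size.
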